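\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\fork}{fork}
\DeclareMathOperator{\door}{door}
\DeclareMathOperator{\test}{test}
\DeclareMathOperator{\lev}{lev}
\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}

\title{Exponential Separations between Sequential Monte Carlo and Tempering
Algorithms that Keep Few Copies of a State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that resampling can give sequential Monte Carlo (SMC) an advantage that no temperature schedule can reproduce. For every fixed $s$ we construct finite multimodal targets of size parameter $n$ on which the standard SMC sampler approximates both expectations and the normalizing constant, to any inverse polynomial accuracy, at polynomial cost. Any algorithm that starts from the uniform distribution, uses the same proposal kernel, observes only density values, and stores at most $s$ descendants of each initial draw needs $\exp(\Omega(n^{1/s}))$ steps to reach the bulk of the target. The case $s=1$ contains simulated and parallel tempering with arbitrary ladders, weights and adaptation. Conversely, any model with $V$ distributions that satisfies a stability condition with polynomial constants, and whose normalizing constants are given, can be sampled with $s$ stored states at cost $\exp(O(sV^{1/s}\log V))$. For such models the population needed for quasi-polynomial cost is of order $\log V/\log\log V$ in the worst case. Finally, we separate SMC from adaptive temperature control on a mean field ferromagnet at very low temperature.
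\end{abstract}

\section{Introduction}

Expectations under a multimodal distribution $\pi$ are commonly approximated with the help of a sequence $\mu_0,\ldots,\mu_V=\pi$ that begins at an easy distribution. Simulated tempering (ST) \cite{marinari} and parallel tempering (PT) \cite{geyer} move individual states back and forth along this sequence. Sequential Monte Carlo (SMC) \cite{ddj} moves a population along it once, and uses resampling to copy some states and discard others. Both kinds of algorithm can use the same distributions and the same Markov kernels. The operation that distinguishes SMC is copying.

It has been unclear whether this operation adds any power. Error bounds for SMC on multimodal targets are given in \cite{schweizer,paulin,ms,lsg,his}, under conditions that closely resemble those for rapid mixing of ST and PT \cite{wsh,glr}. Direct comparisons have been made on a two-well landscape \cite{machta} and under idealized mixing assumptions \cite{syed}. Mathews and Schmidler \cite[Section 6]{ms} ask whether the benefits of SMC come from the population or only from the distribution sequence. They conjecture the latter, so that SMC and tempered MCMC would succeed and fail on the same problems, and they give conditions under which both are polynomial.

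In this paper we show that the population does matter, and we determine how large it must be. We say that an algorithm has \emph{width} $s$ if it never stores more than $s$ descendants of a single initial draw. ST and PT have width one, however many replicas are used. Theorem~\ref{thm:main} constructs, for each $s$, targets on which ordinary SMC estimates expectations and the normalizing constant at polynomial cost, while every algorithm of width $s$ that uses the same proposals and observes only density values needs $\exp(\Omega(n^{1/s}))$ steps. This lower bound concerns the time needed to reach the bulk of $\pi$ from $\mu_0$. Unlike a bound on a spectral gap, it cannot be avoided by restarts, reweighting or a better ladder. The conjectured equivalence of the algorithms is therefore false in general. Theorem~\ref{thm:sim} is a converse for models satisfying a stability condition, and shows that the exponent $1/s$ has the right order. The targets of Theorem~\ref{thm:main} are built for the purpose. Proposition~\ref{prop:ising} gives a weaker separation on a mean field Ising model.

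Several earlier results are close in spirit. Aldous and Vazirani \cite{av} showed that copying successful particles can be exponentially better than independent runs down a tree. Their competitor cannot backtrack, whereas tempering can. The benefit of a population has been proved for particular evolutionary algorithms \cite{witt}, and lower bounds for simulated annealing that hold for every schedule appear in \cite{cmrw}. Golowich et al.\ \cite{golowich} show that a particle filter with horizon $V$ may need order $\log V/\log\log V$ particles if it is myopic, meaning that it never looks ahead. The same order appears here for algorithms that may look ahead, reheat, restart and run for quasi-polynomial time. Our analysis of SMC uses the standard martingale for Feynman--Kac particle systems \cite{delmoral}, with a truncation similar to the coverage condition of \cite{golowich}. The recursion behind Theorem~\ref{thm:sim} follows the checkpointing idea of Bennett \cite{bennett}.

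Section~\ref{sec:setup} defines the algorithms and Section~\ref{sec:approach} explains the construction informally. Section~\ref{sec:results} states and proves the main theorem. Section~\ref{sec:ising} treats the Ising model, Section~\ref{sec:compare} proves the converse, and Section~\ref{sec:conclusion} lists some open questions.

\section{Problem Setup}\label{sec:setup}

A \emph{landscape} consists of a finite set $\X$, a \emph{height} function $h:\X\to\{0,\ldots,D\}$ and a symmetric Markov kernel $P$ on $\X$. The target is $\pi(x)\propto 9^{h(x)}$, and the tempered sequence is
\[
\mu_v(x)=9^{vh(x)/V}/z_v,\qquad v=0,\ldots,V .
\]
Thus $\mu_0$ is uniform and the importance weight at every step is $w(x)=9^{h(x)/V}$. Let $K_v$ be the Metropolis kernel for $\mu_v$ with proposal $P$.

\subsection{Sequential Monte Carlo}

We use the standard sampler, with unrestricted kernels.
\begin{enumerate}
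\item Draw $X_0^1,\ldots,X_0^N$ independently from $\mu_0$.
\item For $v=1,\ldots,V$, and independently for $i=1,\ldots,N$, choose an index $k$ with probability proportional to $w(X_{v-1}^k)$ and draw $X_v^i\sim K_v^t(X_{v-1}^k,\cdot)$.
\end{enumerate}
Its cost is $NVt$ Markov transitions. Put
\[
\hat f=\frac1N\sum_{i=1}^Nf(X_V^i),\qquad
\hat Z_v=\prod_{u=1}^v\frac1N\sum_{i=1}^Nw(X_{u-1}^i).
\]
Then $\hat f$ estimates $\pi(f)$ and $\hat Z_V$ estimates $z_V/z_0$.

\subsection{Annealing Algorithms and Width}

\begin{definition}\label{def:alg}
An \emph{annealing algorithm} maintains a collection of stored states, called particles, using four operations.
\begin{itemize}
\item \emph{Draw}: store a new sample from $\mu_0$ and observe its height.
\item \emph{Step}: select a particle $x$, sample $y\sim P(x,\cdot)$, observe $h(y)$, and then decide whether $y$ replaces $x$.
\item \emph{Copy} a particle.
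\item \emph{Discard} a particle.
\end{itemize}
Its decisions may depend in any way on the observed heights, on its own randomness, and on a complete description of the landscape. Its \emph{cost} is the number of draws and steps. A \emph{family} consists of the particles descended from one draw. The algorithm has \emph{width} $s$ if no family ever has more than $s$ members at one time.
\end{definition}

The number of families is unrestricted, and they may share information freely. A swap in PT only exchanges the temperatures assigned to two particles, so PT started from independent draws has width one. The same holds for ST, annealed importance sampling \cite{ais}, and multicanonical or Wang--Landau sampling \cite{wl}. Tempered transitions \cite{neal} remember one state during an excursion and have width two.

\subsection{Stable Models}

A \emph{Feynman--Kac model} of length $V$ is a Markov chain $Y_0,\ldots,Y_V$ together with bounded positive weights $w_v(Y_{v-1})$. Write
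\[
W_{u,v}=\prod_{u<i\le v}w_i(Y_{i-1}),\qquad
\gamma_v(\varphi)=\E[W_{0,v}\,\varphi(Y_{0:v})],\qquad Z_v=\gamma_v(1).
\]
Its target is $\gamma_V/Z_V$. SMC is defined for any such model as above, using the transitions of $Y$ in place of $K_v^t$. These transitions need not have any invariance property.

\begin{definition}\label{def:stable}
The model is \emph{$(M,\zeta)$-stable} if there is an event $\Phi$, determined by $Y_{0:V}$, such that $\gamma_V(\Phi^c)\le\zeta Z_V$ and
\[
\E[W_{v,V}\1_\Phi\mid Y_{0:v}]\le M\,Z_V/Z_v\qquad\text{for }v=0,\ldots,V .
\]
\end{definition}

In words, apart from a negligible part of the target, no particle is worth more than $M$ average particles. The constant $M$ plays the part of the inverse minimum mode probability $1/\mu^\star$ in \cite{ms}. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:smc}
Suppose the model is $(M,\zeta)$-stable, $|f|\le1$ and $N\ge2^{16}MV^2/\epsilon^2$. With probability at least $13/16$, both $|\hat Z_V\hat f-\gamma_V(f)|$ and $|\hat Z_V-Z_V|$ are at most $(\epsilon/8+17\zeta)Z_V$.
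\end{lemma}

\section{Approach}\label{sec:approach}

Consider a funnel that forks into two branches of identical shape, one of which ends in a trap. The trap has so much more volume than its entrance that it cannot be left at any temperature. SMC loses half of its particles there and replaces them by copies of the others. A particle that cannot be copied survives $m$ such forks with probability about $2^{-m}$. This separates SMC from width one.

An algorithm of width two passes these forks by leaving a copy behind as a checkpoint. To defeat it we nest the construction, placing a whole sequence of forks between a fork and the place where its outcome is revealed. The inner sequence needs both particles, so no checkpoint can be kept for the outer fork. With $s$ levels of nesting SMC carries only about $s$ unresolved choices at a time, and pays a factor of about $2^s$.

The main difficulty is that the kernels are reversible. After one particle finds the trap, its copy can be reheated, return to the fork and try again. We cannot make both branches irreversible, because SMC would then underestimate the normalizing constant. We therefore put a one-way door on the wrong branch only. The door leads into a decoy copy of the landscape, which extends all the way back to height zero. A one-way door multiplies the volume by $2^m$, so an exact copy would dominate $\mu_0$. We remove the excess volume by omitting from the decoy some of the earlier forks. We omit only those whose absence can be detected solely by committing every available particle. Most of the lower bound consists in proving that this leaks no information.

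\section{Results}\label{sec:results}

Our main result is the following. We have not tried to optimize the polynomials.

\begin{theorem}\label{thm:main}
Let $s$ and $m$ be positive integers, let $n=(8m)^s$, and suppose $8n\le2^m$. There is a landscape with $\log|\X|=O(n^3)$ and $D\le1800n^3$, and a set $S$ with $\pi(S)\ge1-2^{-m}$, with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Let $\epsilon\in(0,1)$ and $|f|\le1$. Choose $V\ge1800n^3$, $t\ge18000n^4$ and
\[
\frac{2^{s+24}V^3t}{\epsilon^2}\le N\le\frac{2^{m-5}}{Vt}.
\]
Then, with probability at least $3/4$, SMC satisfies
\[
|\hat f-\pi(f)|\le\epsilon\qquad\text{and}\qquad|\hat Z_Vz_0/z_V-1|\le\epsilon .
\]
\item An annealing algorithm of width $s$ and cost at most $T$ draws or proposes a point of $S$ with probability at most $2^{1-m}T$.
\end{enumerate}
\end{theorem}

Fix $s$ and let $m=n^{1/s}/8$ grow. For any inverse polynomial $\epsilon$ the range of $N$ in (a) is eventually nonempty, and SMC has cost $O(n^{20}/\epsilon^2)$. By (b), an algorithm of width $s$ and cost $o(2^m)$ that averages over the states it has visited will, with probability tending to one, estimate $\pi(S)$ by zero.

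Section~\ref{sec:landscape} constructs the landscape and Section~\ref{sec:ideal} simplifies its dynamics. Sections~\ref{sec:stability} and \ref{sec:lower} contain the lemmas needed for (a) and (b).

\subsection{The Landscape}\label{sec:landscape}

\paragraph{Stages.}
A \emph{stage} $\sigma$ has a level $\lev(\sigma)\in\{1,\ldots,s\}$ and three marked heights
\[
\fork(\sigma)<\door(\sigma)<\test(\sigma).
\]
There are $4m$ consecutive stages of level $s$. Each stage of level $k\ge2$ contains $4m$ consecutive stages of level $k-1$ between its door and its test. In each such run of $4m$ stages, the last $m$ are called \emph{armed}. Any two stages are nested or disjoint.

Let $F$ be the number of stages. The hypothesis $8n\le2^m$ forces $m\ge10$, and
\[
40\le4m\le F\le2(4m)^s,\qquad\text{so that}\qquad 2^sF\le2n .
\]
Put $\ell=120F^2$ and $D=15F\ell=1800F^3$. Place the $3F$ marks, in order, at heights $0.6D+\ell,\,0.6D+2\ell,\ldots,0.8D$. Let $S=\{h>0.8D\}$. With $\kappa=2^{-5F}$, Hoeffding's inequality gives, for every $p$,
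\begin{equation}\label{eq:tail}
\Prob\big(|\mathrm{Bin}(D,p)-Dp|\ge\ell/2\big)\le2e^{-4F}\le\kappa .
\end{equation}

\paragraph{Sheets.}
The space $\X$ is a union of \emph{cells}, on each of which $h$ is constant. Cells are organized into rooted trees called \emph{sheets}. Each sheet has a \emph{rank} $r$, and the stages of level less than $r$ are \emph{active} in it. The main sheet has rank $s+1$. Every other sheet has rank at most $s$ and has a \emph{ceiling}, which is a stage of level equal to its rank.

A sheet starts from one root cell at height $0$. For $1\le j\le D$, a cell $C$ at height $j-1$ that is not a trap has the following \emph{successors} at height $j$.
\begin{enumerate}[label=(\roman*)]
\item If $j=\fork(\sigma)$ with $\sigma$ active, then $C$ has two children, labelled \emph{right} and \emph{wrong} for $\sigma$. Descendants in the same sheet inherit labels.
\item If $j=\door(\sigma)$ with $\sigma$ active and armed, and $C$ is wrong for $\sigma$, we create a new sheet of rank $\lev(\sigma)$ with ceiling $\sigma$. The successor of $C$ is the cell of the new sheet at height $j$ whose labels are all right.
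\item If $j=\test(\sigma)$, where $\sigma$ is the ceiling or is an active stage for which $C$ is wrong, then $C$ has one child, called a \emph{trap}. Traps have no successors.
\item In all other cases $C$ has one child.
\end{enumerate}
The edges in (ii) and (iii) are called \emph{one-way}. The recursion ends because ranks decrease. A cell that is not a trap can be wrong only for stages whose test is above it, so a sheet has at most $2^s$ such cells at each height. Each sheet therefore creates at most $2^sF\le2n$ new sheets. At each height above $0.8D$ there is exactly one cell, and it lies in the main sheet.

\paragraph{Sizes.}
For a sheet $u$, let $\alpha_u(j)$ be the number of active forks at heights at most $j$. A cell of $u$ at height $j$ has
\[
\lambda_u\binom Dj2^{-\alpha_u(j)}
\]
points, multiplied by $2^m$ if it is a trap. For the main sheet take $\lambda_0=2^{(s+2)F}$. If $u'$ is created from $u$ at height $j$, take
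\[
\lambda_{u'}=2^{\,m+\alpha_{u'}(j)-\alpha_u(j)}\lambda_u .
\]
All cell sizes are integers, and are at least $2^F$. An armed stage is preceded by at least $3m$ stages of its own level, which are active in $u$ but not in $u'$. Hence $\lambda_{u'}\le2^{-2m}\lambda_u$, and
\begin{equation}\label{eq:sheets}
\sum_{u\ne0}\lambda_u\le\lambda_0\sum_{i\ge1}(2n\,2^{-2m})^i\le\lambda_02^{-m}/3 .
\end{equation}

\paragraph{Proposals.}
From a cell at height $j$, the kernel $P$ selects a cell and then a uniform point in it. It selects:
\begin{itemize}
\item a uniformly chosen successor with probability $(D-j)/(2D)$, and the parent in the same sheet with probability $j/(2D)$, unless the cell is a trap;
\item the lower end of the one-way edge entering the cell, if there is one, with probability $2^{-m}j/(2D)$;
\item the current cell with the remaining probability, which is at least $1/4$.
\end{itemize}
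Since $\binom D{j-1}(D-j+1)=\binom Djj$, the product of size and selection probability is the same at the two ends of every edge. Thus $P$ is symmetric.

Let $b_v$ be the $\mathrm{Bin}(D,p_v)$ distribution, where $p_v=9^{v/V}/(1+9^{v/V})$ increases from $1/2$ to $9/10$. For $j>0.8D$ let $\bar f(j)$ be the average of $f$ over the cell at height $j$. Set
\[
b(f)=\sum_{j>0.8D}b_V(j)\bar f(j),\qquad G=2^{-F}5^D .
\]
Let $\X_0$ be the part of the main sheet below the first mark.

\begin{lemma}\label{lem:mass}
For $|f|\le1$, each of $\mu_0(\X_0^c)$, $\pi(S^c)$, $|\pi(f)-b(f)|$ and $|z_V/(z_0G)-1|$ is at most $2^{-m}$.
\end{lemma}

\begin{proof}
A sheet $u$ has at most $2^{\alpha_u(j)}$ cells at height $j$. By \eqref{eq:sheets}, the whole landscape has at most $2^{m+1}\lambda_0\binom Dj$ points at height $j$. There are no traps below the first mark, so \eqref{eq:tail} and \eqref{eq:sheets} give
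\[
1-\kappa\le\frac{|\X_0|}{\lambda_02^D}\le1,\qquad
\frac{|\X_0^c|}{\lambda_02^D}\le\frac{2^{-m}}3+2^{m+1}\kappa\le0.4\cdot2^{-m}.
\]
Next, $\sum_{x\in S}f(x)9^{h(x)}=\lambda_010^D2^{-F}b(f)$ and $b(1)\ge1-\kappa$, while
\[
\sum_{x\notin S}9^{h(x)}\le\lambda_010^D2^{m+1}\kappa\le\lambda_010^D2^{-F}\cdot2^{-3F}.
\]
The four bounds follow by taking ratios, since $F\ge4m$.
\end{proof}

The proof also shows that $\log|\X|=O(D+sF)=O(n^3)$.

\begin{remark}
For $V\ge D$ the density ratios $\mu_v/\mu_{v-1}$ are at most $9$. There are $n^{O(s)}$ cells, and the restriction of $K_v$ to any cell has spectral gap at least $1/4$. For fixed $s$, the only quantity in the bound of \cite[Theorem 1]{ms} that is not polynomial for this partition is $1/\mu^\star$.
\end{remark}

\subsection{Idealized Dynamics}\label{sec:ideal}

The \emph{idealized dynamics} differ from the real ones in two ways. First, a proposal that would go backwards along a one-way edge is made in the current cell instead. Second, a draw chooses a height from $b_0$. If this is below the first mark, it returns a uniform point of $\X_0$ at that height. Otherwise it returns an additional trap at height $0$, on which we set $f=0$.

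By Lemma~\ref{lem:mass} and \eqref{eq:tail}, each real draw or proposal can be coupled with its idealized version with failure probability at most $2^{-m}$. Consequently,
\begin{equation}\label{eq:couple}
\text{real and idealized runs of cost at most $T$ agree with probability at least }1-2^{-m}T .
\end{equation}

The idealized dynamics have a convenient description. A trapped particle never changes height. For any other particle at height $j$, the proposed height is $j+1$ with probability $(D-j)/(2D)$, is $j-1$ with probability $j/(2D)$, and is $j$ otherwise. Say that a particle \emph{crosses} a mark $y$ when it moves from $y-1$ to $y$. Each time it crosses $\fork(\sigma)$ it tosses a fair coin, right or wrong, which becomes its \emph{current coin} for $\sigma$. It also carries the rank and ceiling of its sheet. Copies inherit all of these. The rules are:
\begin{enumerate}[label=(R\arabic*)]
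\item On crossing $\door(\sigma)$, with $\sigma$ active and armed and its current coin wrong, the rank becomes $\lev(\sigma)$ and the ceiling becomes $\sigma$.
\item On crossing $\test(\sigma)$, the particle is trapped if $\sigma$ is its ceiling, or if $\sigma$ is active and its current coin is wrong.
\end{enumerate}
This agrees with the construction because the labels of a particle's cell equal its current coins for the active forks at or below its height. When (R1) applies, the stages that remain active and have their fork below the particle have already been tested, so their coins are all right, as (ii) requires.

Ranks never increase along a lineage. An untrapped particle is always below the test of its ceiling, so an untrapped particle at height $0.8D$ or more has rank $s+1$.

\begin{lemma}\label{lem:first}
A lineage survives its first crossing of $\test(\sigma)$ only if its current coin for $\sigma$ is right.
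\end{lemma}

\begin{proof}
If $\sigma$ is active, this is (R2). Otherwise the ceiling $c$ has $\lev(c)\le\lev(\sigma)$. The lineage has already visited $\door(c)$, so $\door(c)<\test(\sigma)$. As $c$ cannot strictly contain $\sigma$, we get $\test(c)\le\test(\sigma)$. The particle is at height $\test(\sigma)-1<\test(c)$, so $c=\sigma$ and it is trapped.
\end{proof}

\subsection{Stability}\label{sec:stability}

Let $Y_0$ be an idealized draw. Let $Y_v$ record the next $t$ idealized Metropolis moves at inverse temperature $v/V$, including the coins, together with the earlier history. With the weights $w$, this is the \emph{idealized model}.

\begin{lemma}\label{lem:stable}
Suppose $V\ge D$, $t\ge10DF$ and $Vt\le2^m$. Then the idealized model is $(2^{s+8}Vt,\,2^{-m})$-stable, and $|\gamma_V(f)/G-b(f)|\le2^{-m}$ whenever $|f|\le1$.
\end{lemma}

\begin{proof}
Let $J$ be the \emph{free} height process, which starts from $b_0$ and makes the same Metropolis moves but is never trapped. We construct the particle from $J$ and independent coins, so that its height equals $J$ until it is trapped. A \emph{moment} of step $v$ is one of the $t+1$ times from the beginning to the end of that step. Write $J_v$ for the value at the end of step $v$, $\bar W_{u,v}$ for the weights computed from $J$, and $\bar Z_v=((1+9^{v/V})/2)^D$. Then $G=2^{-F}\bar Z_V$. The moves of step $v$ preserve $b_v$, so at every moment of that step
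\begin{equation}\label{eq:free}
\E[\bar W_{0,v};\,J=j]=2^{-D}\binom Dj9^{vj/V}=\bar Z_vb_v(j).
\end{equation}

\emph{The free process.} During step $v$, $J$ counts the ones among $D$ bits. A uniformly chosen bit changes from $0$ to $1$ with probability $1/2$, and from $1$ to $0$ with probability $9^{-v/V}/2$. Two copies of a chosen bit can be made to agree with probability at least $1/2$. After $t$ moves the law of $J$ is therefore within $De^{-t/(2D)}\le\kappa$ of $b_v$ in total variation, from any start. Put
\[
g_v=\max_j\E[\bar W_{v,V}\mid J_v=j]\,\bar Z_v/\bar Z_V .
\]
Since $w\le9$ and $\bar Z_v\le\bar Z_{v+1}$, we have $g_v\le9(1+\kappa g_{v+1})$. As $g_V=1$,
\begin{equation}\label{eq:g}
g_v\le10\qquad\text{for all }v .
\end{equation}
Call $J$ \emph{regular} if $|J-Dp_v|<\ell/2$ at every moment of every step $v$. Summing over the at most $2Vt$ moments and using \eqref{eq:tail}, \eqref{eq:free} and \eqref{eq:g},
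\begin{equation}\label{eq:irr}
\E[\bar W_{0,V};\,J\text{ not regular}]\le20Vt\kappa\bar Z_V .
\end{equation}

\emph{The good event.} Let $\Phi$ be the event that $J$ is regular and the particle is never trapped. A regular path starts below the first mark, ends above the last one, and never falls by $\ell$ from an earlier height. In particular, it never crosses $\fork(\sigma)$ again after reaching $\door(\sigma)$. By Lemma~\ref{lem:first} and the rules, the particle survives such a path exactly when the last coin tossed at each of the $F$ forks is right. Given its sequence of cells, the particle is uniform in its current cell. Hence \eqref{eq:irr} gives
\begin{equation}\label{eq:good}
|\gamma_V(f\1_\Phi)/G-b(f)|\le20Vt\kappa .
\end{equation}
In particular $Z_V\ge G/2$.

\emph{The total mass.} Let $B(y)$ be the number of tests at heights at most $y$. By Lemma~\ref{lem:first} and \eqref{eq:free}, untrapped particles at height $j$ have $\gamma_v$-mass at most $2^{-B(j)}\bar Z_vb_v(j)$. Particles that are trapped at a test $j$ by one specified move of step $u\le v$ have $\gamma_v$-mass at most
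\[
2^{-B(j-1)}\bar Z_ub_u(j)\,9^{(v-u)j/V}=2\cdot2^{-B(j)}\bar Z_vb_v(j).
\]
This bound does not involve the volume of the trap. There are at most $Vt$ moves, so apart from the additional trap, whose mass is at most $\kappa$,
\begin{equation}\label{eq:height}
\gamma_v(h=j)\le3Vt\,2^{-B(j)}\bar Z_vb_v(j).
\end{equation}
With $B_v=B(Dp_v-\ell/2)$, summing over $j$ and using \eqref{eq:tail} gives
\begin{equation}\label{eq:Z}
Z_v\le3Vt(2^{-B_v}+\kappa)\bar Z_v+\kappa\le4Vt\,2^{-B_v}\bar Z_v .
\end{equation}
Trapped particles have height at most $0.8D$. By \eqref{eq:irr} and \eqref{eq:height},
\[
\gamma_V(\Phi^c)\le24Vt\kappa\bar Z_V=24Vt\,2^{-4F}G\le2^{-m-1}G .
\]
Thus $\gamma_V(\Phi^c)\le2^{-m}Z_V$, and with \eqref{eq:good} we obtain the bound on $\gamma_V(f)$.

\emph{The value of a particle.} Let $A_v$ be the number of forks below $Dp_v+\ell/2$. A history $Y_{0:v}$ that is compatible with $\Phi$ has not crossed any of the other $F-A_v$ forks. By Lemma~\ref{lem:first}, \eqref{eq:g} and \eqref{eq:Z},
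\[
\E[W_{v,V}\1_\Phi\mid Y_{0:v}]\le10\cdot2^{A_v-F}\frac{\bar Z_V}{\bar Z_v}
\le80Vt\,2^{A_v-B_v}\frac{Z_V}{Z_v}.
\]
At any height at most $s$ stages have been opened and not yet tested, and an open interval of length $\ell$ contains at most one mark. Hence $A_v-B_v\le s+1$.
\end{proof}

\subsection{Induction over Levels}\label{sec:lower}

Fix an annealing algorithm of cost at most $T$, run with the idealized dynamics. Number its draws and steps $1,\ldots,T$, and call these its operations.

Each crossing of $\door(\sigma)$ \emph{founds a clan} of level $\lev(\sigma)$. Its members at any later time are the particles whose lineage contains that crossing. The clan \emph{arrives} when it has an untrapped member of rank at least $\lev(\sigma)$ at height $\test(\sigma)-1$. Each draw also founds a clan, of level $s+1$, whose members form its family. This clan arrives when it has an untrapped member at height $0.8D$, necessarily of rank $s+1$. An operation founds at most one clan.

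A clan of level $k$ is \emph{lucky} if it arrives, and has fewer than $k$ members at all times up to its first arrival. No clan of level one is lucky. The next lemma is the inductive step.

\begin{lemma}\label{lem:lucky}
Let $E_i$ be the event that, for some $k\ge1$, operation $i$ founds a lucky clan of level $k+1$ and no clan of level $k$ is lucky. Then $\Prob(E_i)\le2^{-m}$.
\end{lemma}

\begin{proof}
Condition on the run through operation $i$, and suppose that it founds a clan $\mathcal C$ of level $k+1$. Let $\Sigma$ be the set of the $m$ armed stages of level $k$ directly inside the stage where $\mathcal C$ was founded. If $k=s$, let $\Sigma$ be the set of armed stages of level $s$. Note that $\mathcal C$ is founded below all the forks in $\Sigma$.

Call a coin \emph{hidden} if it is tossed by a member of $\mathcal C$ at one of these forks. We take the hidden coins from a separate independent sequence $\xi_1,\ldots,\xi_T$, with $\xi_j$ used if operation $j$ needs one. The \emph{reference run} uses the same randomness as the true run, except that every hidden coin is set to right. It is independent of $\xi$. The two runs have the same operations, heights and genealogy up to and including the first \emph{discrepancy}, by which we mean an operation that traps a particle in one run but not in the other.

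\emph{Step 1. Before a discrepancy, in the true run, some member of $\mathcal C$ founds a clan of level $k$ that arrives and all of whose members have rank at most $k$.}

Follow the lineage of the particle at which the discrepancy occurs. Let $\theta$ be the first time that (R1) applies to a hidden coin on this lineage in the true run, say at $\door(\sigma)$ with $\sigma\in\Sigma$. Before $\theta$ the lineage has the same rank, ceiling and fate in both runs. Indeed, a wrong hidden coin could affect (R2) only after being carried across the corresponding door while that stage was active, at which point (R1) would have applied. Thus $\theta$ precedes the discrepancy. Just after $\theta$, the true rank is $k$, the true ceiling is $\sigma$, and the reference rank exceeds $k$.

As long as the true rank stays equal to $k$, all stages of level below $k$ are active in both runs and have the same coins, so they act identically. If (R1) applies at one of them, the two ranks and the two ceilings become equal. The hidden coins then belong to inactive stages, and there can be no later discrepancy on the lineage. So the discrepancy occurs while the true rank is $k$, and it occurs at the test of a stage $\rho$ of level at least $k$. There are two cases.

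If $\test(\rho)>\door(\sigma)$, then $\test(\rho)\ge\test(\sigma)$, because the stages inside $\sigma$ have level below $k$. The lineage has therefore reached $\test(\sigma)-1$ with rank $k$. The clan founded at time $\theta$ has arrived.

If $\test(\rho)<\door(\sigma)$, then $\rho$ is neither active nor the ceiling in the true run, so it is the reference particle that is trapped. Consider the last crossing of $\test(\rho)$ before $\theta$. The reference particle survived it, and stayed at height at least $\test(\rho)$ until $\theta$. It can be trapped there later only if its coin for $\rho$ has changed or its ceiling has become $\rho$. In either case it has crossed $\door(\rho)$ after $\theta$. On the way from there to $\test(\rho)-1$ it crosses the door of a stage of level $k$, equal to $\rho$ or inside it, and reaches the height just below the test of that stage. The clan founded at this door has arrived.

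In both cases the founder has true rank $k$. This proves Step 1.

\emph{Step 2. On $E_i$ there is no discrepancy up to the first arrival time $\tau$ of $\mathcal C$.}

Suppose there is one, and let $\mathcal C'$ be the clan given by Step 1. It is not lucky, so at some time before $\tau$ it has at least $k$ members. These all belong to $\mathcal C$, which has at most $k$ members. At that time $\mathcal C=\mathcal C'$. From then on every member of $\mathcal C$ has rank at most $k$, so $\mathcal C$ cannot arrive at time $\tau$. This is a contradiction.

\emph{Step 3. On $E_i$, there are $m$ hidden coins, selected by the reference run, that are all right.}

Fix $\sigma\in\Sigma$. In the reference run, consider the clans founded at $\door(\sigma)$ by members of $\mathcal C$. Take the first of them to attain $k$ members, breaking ties by founding time. Let $j(\sigma)$ be the operation that tossed the coin for $\sigma$ held by its founder at the door. If there is no such clan, $j(\sigma)$ is undefined. The indices $j(\sigma)$ are distinct, and they are independent of $\xi$.

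Suppose that $E_i$ occurs. The lineage that arrives at time $\tau$ has passed through $\sigma$ with rank greater than $k$, so a clan founded at $\door(\sigma)$ by a member of $\mathcal C$ has arrived before $\tau$. That clan is not lucky, so it has attained $k$ members. By Step 2 the same happens in the reference run. Hence $j(\sigma)$ is defined, and the clan used to define it is all of $\mathcal C$ at some time before $\tau$. If $\xi_{j(\sigma)}$ were wrong, its founder would have rank at most $k$ after crossing the door, and $\mathcal C$ could not arrive. So all $m$ coins $\xi_{j(\sigma)}$ are right, which has probability at most $2^{-m}$.
\end{proof}

\begin{proposition}\label{prop:lower}
Under the idealized dynamics, an annealing algorithm of width $s$ and cost at most $T$ draws or proposes a point of $S$ with probability at most $2^{-m}T$.
\end{proposition}

\begin{proof}
An idealized draw is never in $S$, and the first proposal in $S$ must come from an untrapped particle at height $0.8D$. The family of that particle is a clan of level $s+1$ that has arrived with at most $s$ members at all times, so it is lucky. Taking a lucky clan of smallest level shows that some $E_i$ occurs. Now apply Lemma~\ref{lem:lucky} and the union bound.
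\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
The bounds on $|\X|$, $D$ and $\pi(S)$ were obtained in Section~\ref{sec:landscape}. Part (b) follows from Proposition~\ref{prop:lower} and \eqref{eq:couple}.

For (a), the hypotheses of Lemma~\ref{lem:stable} hold because $F\le n$. Apply Lemma~\ref{lem:smc} to the idealized model with $M=2^{s+8}Vt$ and $\zeta=2^{-m}$. SMC makes at most $2NVt\le2^{m-4}$ draws and steps. By \eqref{eq:couple}, its real and idealized runs agree with probability at least $15/16$. Combining this with Lemmas~\ref{lem:mass} and \ref{lem:stable}, with probability at least $3/4$ both
\[
|\hat Z_V\hat f\,z_0/z_V-\pi(f)|\qquad\text{and}\qquad|\hat Z_Vz_0/z_V-1|
\]
are at most $\epsilon/8+30\cdot2^{-m}$. The two bounds on $N$ imply $2^{-m}\le2^{-24}\epsilon$, so this quantity is at most $\epsilon/4$. Dividing gives $|\hat f-\pi(f)|\le(\epsilon/2)/(3/4)\le\epsilon$.
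\end{proof}

\begin{remark}
The algorithm may also be shown the names of the states, if these are assigned by a uniformly random permutation that it does not know. Every cell has at least $2^{4m}$ points, so some point is sampled twice with probability at most $2^{-4m}T^2$. Until that happens, the names form a uniformly random sequence of distinct names, which the algorithm could have generated itself. The bound in (b) increases by at most $2^{-4m}T^2$.
\end{remark}

\section{Application to a Mean Field Ising Model}\label{sec:ising}

For the mean field Ising model with no external field, SMC and tempering are both polynomial \cite{ms,wsh}. We now show that they can differ when there are two types of spin. The temperature in this example is very low and SMC acts essentially as a greedy search. We make no claim about its estimate of the normalizing constant.

For $x\in\{-1,1\}^{2d}$, let $(a_i,\eta_i)=(1,2)$ for $i\le d$ and $(a_i,\eta_i)=(3,-1)$ for $i>d$. Put
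\[
L(x)=\sum_ia_ix_i,\qquad U(x)=\frac{L(x)^2}{2d}+\sum_i\eta_ix_i,\qquad\pi(x)\propto e^{2d^3U(x)} .
\]
All interactions are ferromagnetic. A Glauber update at inverse temperature $\beta$ chooses a uniform site $i$ and redraws $x_i$ with mean $\tanh(\beta\phi_i)$, where $\phi_i=a_i(L-a_ix_i)/d+\eta_i$. Changing $x_i$ from $-1$ to $1$ increases $U$ by $2\phi_i$. Let $x^+$ be the state with all spins equal to $1$.

\begin{proposition}\label{prop:ising}
There is $c>0$ such that for all large $d$ we have $\pi(x^+)\ge1-e^{-d}$, and the following hold.
\begin{enumerate}[label=(\alph*)]
\item Run SMC with $\mu_v\propto e^{vd^2U}$, Glauber kernels, $V=2d$, $t=1$ and $N=d^2$. With probability at least $1-e^{-cd}$, every final particle equals $x^+$.
\item Start any number of replicas from independent uniform states and apply Glauber updates without copying. Before each update, choose the replica and $\beta\ge0$ with full knowledge of all past and present spins. The probability of reaching $x^+$ within $T$ draws and updates is at most $Te^{-cd}$.
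\end{enumerate}
\end{proposition}

\begin{proof}
The function $U$ is convex in the two block sums, which range over $[-d,d]^2$. Its values at the corners are $9d$, $7d$, $5d$ and $-d$, the first being $U(x^+)$. The block sums of any other state are a convex combination of the corners that gives weight at most $1-1/d$ to $(d,d)$. Hence $U\le9d-2$ away from $x^+$, which gives the bound on $\pi(x^+)$.

(a) Let $\mathcal G$ be the set where both block sums are at least $-d/100$. It is closed under changing a spin to $1$. Every $x\in\mathcal G\setminus\{x^+\}$ has a site with $x_i=-1$ and $\phi_i\ge1.9$. Indeed, any negative spin in the first block qualifies. If there is none, then $L\ge0.97d$ and any negative spin in the second block qualifies. Also $\phi_i\ge-1.2$ throughout $\mathcal G$. So some upward flip increases $U$ by at least $3.8$, while a downward flip increases it by at most $2.4$.

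Distinct values of $U$ differ by at least $1/(2d)$, and their weights differ by a factor of at least $e^{d/2}$. Also $(1-1/(2d))^N\le e^{-d/2}$. Outside an event of exponentially small probability, all of the following therefore hold:
\begin{itemize}
\item the initial particles lie in $\mathcal G$;
\item resampling always selects a particle with the largest value of $U$ in the population;
\item an update at a site with $\phi_i\ge1$ always sets the spin to $1$;
\item whenever all resampled particles lie in $\mathcal G\setminus\{x^+\}$, at least one of them updates a site with $x_i=-1$ and $\phi_i\ge1.9$.
\end{itemize}
The resampled particles then share one value of $U$, and each surviving lineage gains one positive spin per step. It reaches $x^+$ within $1.01d$ steps. After the next resampling all particles equal $x^+$, where every $\phi_i\ge1$, and they remain there.

(b) When $d/50\le L\le d/20$, we have $\phi_i\le2.1$ in the first block and $\phi_i\le-0.8$ in the second. Since $\tanh(2.1\beta)\le3\tanh(0.8\beta)$ for every $\beta\ge0$, the expected change in $L$ is
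\[
\frac1{2d}\Big(\sum_ia_i\tanh(\beta\phi_i)-L\Big)\le-\frac1{100}.
\]
Each change is at most $6$ in absolute value. By Hoeffding's lemma, $e^{L/1800}$ is a supermartingale while the replica stays in this interval. An excursion that enters the interval from below therefore leaves it at the top with probability at most $e^{-(0.03d-6)/1800}$. A uniform draw has $L\ge d/50$ with exponentially small probability. As $L(x^+)=4d$, a union bound over the at most $T$ draws and excursions finishes the proof.
\end{proof}

\section{Comparing SMC and Algorithms of Small Width}\label{sec:compare}

The lower bound of Theorem~\ref{thm:main} weakens as the width grows. We show that this is unavoidable: stability, which is the property that makes SMC succeed in our example, also allows the target to be sampled with a few stored states. For a general Feynman--Kac model, an algorithm may draw $Y_0$, apply transitions, copy and discard particles, and observe their weights. Width is defined as before.

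\begin{theorem}\label{thm:sim}
Consider an $(M,\zeta)$-stable model of length $V$ for which $Z_1,\ldots,Z_V$ are given. Let $s\ge1$ be an integer and let $\epsilon>0$ satisfy $\zeta+\epsilon\le1/2$. Put $k=\lceil V^{1/s}\rceil$ and $R=\lceil sVM/\epsilon\rceil$. There is an algorithm that stores at most $s$ particles in all, makes at most $2R^k$ draws and $2(kR^k)^s$ transitions in expectation, and returns a sample within $\zeta+\epsilon$ of the target in total variation.
\end{theorem}

\begin{proof}
Call $\{1,\ldots,V\}$ an interval of order $s$. Recursively split each interval of order $j\ge1$ into at most $k$ consecutive nonempty intervals of order $j-1$, each of length at most $k^{j-1}$. There are at most $sV$ intervals of order less than $s$. For $I=\{a+1,\ldots,b\}$ put
\[
W_I=W_{a,b}\,Z_a/Z_b,\qquad m_I=\E[W_I\mid Y_a].
\]
For each interval $I$ of order less than $s$ we define a procedure that takes a particle at time $a$, and either advances it to time $b$ or fails and discards it.
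\begin{itemize}
\item If $I$ has order $0$, apply its single transition with probability $\min(1,W_I/R)$. Otherwise fail.
\item If $I$ has subintervals $I_1,\ldots,I_r$, make up to $R^{r-1}$ attempts. Each attempt copies the input and passes the copy through the procedures for $I_1,\ldots,I_r$. Return the first copy that survives, or fail if there is none. In both cases discard the input.
\end{itemize}
A procedure of order $j$ stores at most $j+1$ particles and makes at most $(kR^{k-1})^j$ transitions. The algorithm draws $Y_0$, passes it through the procedures of order $s-1$ in turn, and starts again after any failure. It stores at most $s$ particles.

We claim that the procedure for $I$ returns the path $Y_{a:b}$ with sub-probability density $A_IW_I/R$ relative to the law of the chain, where $0\le A_I\le1$ and
\begin{equation}\label{eq:A}
A_I\ge1-\frac1R\sum_{I'}m_{I'} .
\end{equation}
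The sum is over $I$ and all intervals below it in the recursion. For order $0$ we have $m_I=W_I$ and $A_I=\min(1,R/W_I)$, so the claim holds. In general, one attempt has density $R^{-r}W_I\prod_iA_{I_i}$, and succeeds with a probability $q\le R^{-r}m_I$ that depends only on $Y_a$. Taking the first success multiplies this density by
\[
\sum_{i=0}^{R^{r-1}-1}(1-q)^i=R^{r-1}\vartheta,\qquad\text{where}\quad
1\ge\vartheta\ge1-R^{r-1}q\ge1-m_I/R .
\]
Thus $A_I=\vartheta\prod_iA_{I_i}$, and \eqref{eq:A} follows by induction.

Let $\Prob^*=\gamma_V/Z_V$ be the target law of the path, and let $A$ be the product of the $A_I$ over the intervals of order $s-1$. The output of the algorithm has density $A/\E^*[A]\ge A$ relative to $\Prob^*$. Its total variation error is therefore at most $1-\E^*[A]$. Stability gives, for each interval,
\[
\E^*[m_I\1_\Phi]=\frac1{Z_V}\E\big[W_{0,a}\,m_I\,\E[W_{a,V}\1_\Phi\mid Y_{0:a}]\big]
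\le\frac M{Z_a}\E[W_{0,a}\,m_I]=M .
\]
By \eqref{eq:A}, $1-\E^*[A]\le\zeta+sVM/R\le\zeta+\epsilon$. Finally, each draw succeeds with probability at least $R^{-k}\E^*[A]\ge R^{-k}/2$, and is followed by at most $k(kR^{k-1})^{s-1}$ transitions.
\end{proof}

For constant $\epsilon$, polynomial $M$ and $s\le V$, the cost in Theorem~\ref{thm:sim} is $\exp(O(sV^{1/s}\log V))$. For fixed $s$, the idealized model with $V=1800n^3$ and $t=18000n^4$ is stable with polynomial $M$, and Proposition~\ref{prop:lower} gives a lower bound of $\exp(\Omega(V^{1/(3s)}))$ for it. Letting $s$ grow locates the critical width. We call a cost \emph{quasi-polynomial} if it is $\exp((\log V)^{O(1)})$.

\begin{corollary}
Consider the problem of sampling to within $1/4$ in total variation from $(M,1/8)$-stable models of length $V$, with $M$ polynomial in $V$ and the $Z_v$ given.
\begin{enumerate}
\item Width $\lceil\log V/\log\log V\rceil$ always suffices for quasi-polynomial expected cost.
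\item If $s(V)=o(\log V/\log\log V)$, there is a sequence of such models on which no algorithm of width $s(V)$ has quasi-polynomial expected cost.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement is Theorem~\ref{thm:sim} with $\epsilon=1/8$. For the second, take
\[
s=s(V),\qquad m=\big\lfloor(V/1800)^{1/(3s)}/8\big\rfloor,\qquad n=(8m)^s,\qquad t=18000n^4 .
\]
Then $m$ eventually exceeds every power of $\log V$, while $n$, $t$ and $2^s$ are at most polynomial in $V$. So $8n\le2^m$ for large $V$, and Lemma~\ref{lem:stable} shows that the idealized model is stable with polynomial $M$.

A sampler for this model is an annealing algorithm, with $t$ steps for each transition, that reaches $S$ with probability at least $1/2$. If its expected number of draws and steps is $T$, then by Markov's inequality it reaches $S$ within $4T$ of them with probability at least $1/4$. Proposition~\ref{prop:lower} gives $T\ge2^{m-4}$.
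\end{proof}

\section{Conclusion}\label{sec:conclusion}

The conditions of \cite{ms} ensure that SMC follows every intermediate distribution, and under conditions of that kind tempering succeeds as well. Theorem~\ref{thm:main} shows that SMC can be accurate for the target, and for its normalizing constant, for a different reason. A trap costs SMC only the particles that enter it, whatever its volume. An algorithm that cannot copy loses all the work invested in the trapped particle. No bounded number of checkpoints removes this difference. For stable models, order $\log V/\log\log V$ checkpoints reduce it to a quasi-polynomial factor.

Two questions remain open. Theorem~\ref{thm:sim} does not give polynomial cost, and we do not know whether polylogarithmic width is enough for that. It would also be interesting to obtain the full conclusion of Theorem~\ref{thm:main} for a spin system with bounded interactions at a fixed temperature.

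\appendix
\section{Appendix}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:smc}]
Let each particle carry its ancestral path $Y^i_{0:v}$. Let $\mathcal F_v$ be generated by the particle system up to step $v$, with $\mathcal F_{-1}$ trivial, and put
\[
\Gamma_v(\varphi)=\frac{\hat Z_v}N\sum_{i=1}^N\varphi(Y^i_{0:v}).
\]
Given $\mathcal F_{v-1}$, the value of $\hat Z_v$ is known and the $N$ paths are independent and identically distributed. For $v\ge1$,
\[
\E[\Gamma_v(\varphi)\mid\mathcal F_{v-1}]=\Gamma_{v-1}\big(w_v\,\E[\varphi\mid Y_{0:v-1}]\big).
\]
It follows that $\E[\Gamma_v(\varphi)]=\gamma_v(\varphi)$.

Define
\[
\psi_v^f=Z_V^{-1}\E[W_{v,V}\,f\1_\Phi\mid Y_{0:v}].
\]
Then $\Gamma_v(\psi_v^f)$ is a martingale, with mean $\gamma_V(f\1_\Phi)/Z_V$ and final value $\Gamma_V(f\1_\Phi)/Z_V$. Let $\Delta_v=\Gamma_v(\psi_v^f)-\E[\Gamma_v(\psi_v^f)\mid\mathcal F_{v-1}]$ for $v=0,\ldots,V$. Stability gives $|\psi_v^f|\le\psi_v^1\le M/Z_v$, so
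\[
\E[\Delta_v^2\mid\mathcal F_{v-1}]
\le\frac{\hat Z_v}N\E\big[\Gamma_v((\psi_v^f)^2)\mid\mathcal F_{v-1}\big]
\le\frac{M\hat Z_v}{NZ_v}\E\big[\Gamma_v(\psi_v^1)\mid\mathcal F_{v-1}\big].
\]
Let $I_v$ be the indicator of the event $\hat Z_v\le16VZ_v$, which belongs to $\mathcal F_{v-1}$. We have $I_0=1$, and by Markov's inequality all the $I_v$ equal one with probability at least $15/16$. Since $\E[\Gamma_v(\psi_v^1)]\le1$,
\[
\E\Big[\Big(\sum_{v=0}^VI_v\Delta_v\Big)^2\Big]\le\frac{16V(V+1)M}N\le\frac{\epsilon^2}{2^{11}} .
\]
By Chebyshev's inequality, the sum exceeds $\epsilon/8$ in absolute value with probability at most $1/32$. We apply this bound to $f$ and to the constant function $1$.

Finally, Markov's inequality gives $\Gamma_V(\1_{\Phi^c})\le16\zeta Z_V$ with probability at least $15/16$. On that event the paths outside $\Phi$ contribute at most $17\zeta Z_V$ to either error. The failure probabilities sum to at most $3/16$.
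\end{proof}

\end{document}
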